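# Approximation Bounds for Mixture Networks on $\mathbb R^d$ with Arbitrary Gates: the Uniform Norm versus $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maiorov and Meir showed that mixture networks with $n$ logistic gates approximate a Freud-weighted Sobolev class on $\mathbb R^d$ at the rate $n^{-(1-1/\alpha)r/d}$, in every $L_p$ norm. We ask how much a free choice of the gate can improve this rate, and find that the answer depends drastically on $p$. In the uniform norm, no continuous nonnegative gate allows the $d$ in the exponent to be replaced by a number below $d-4$. For every finite $p$, a single smooth positive gate replaces it by $\lceil\log_2 d\rceil$. When $d\ge10$ the latter rate is unattainable by neural networks with one hidden layer, whatever their activation function.

**Key words:** Mixture of Experts, Ridge Functions, Weighted Approximation, Lower Bounds.

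## 1 Introduction

Approximation rates for networks with one hidden layer are of two kinds. The first kind concerns a given activation function. For smooth non-polynomial activations, Mhaskar [14] obtained the rate $n^{-r/d}$ for functions of $d$ variables with $r$ derivatives. The second kind concerns the architecture itself. Maiorov [8] proved that sums of $n$ arbitrary ridge functions have the exact rate $n^{-r/(d-1)}$ in $L_2$, and the same holds in every $L_p$, $1\le p\le\infty$ [2]. Maiorov and Pinkus [11] constructed a sigmoid which attains this rate.

For the mixture of experts architecture [5] we know only of results of the first kind. Zeevi, Meir and Maiorov [20] obtained the rate $n^{-r/d}$ on a cube. Maiorov and Meir [9] passed to $\mathbb R^d$ with the weight $\exp(-\sum|x_i|^\alpha)$, and obtained $n^{-\beta r/d}$, where $\beta=1-1/\alpha$, for both neural and mixture networks. They left the tightness of their bounds open, and expressed the belief that modular networks are superior to monolithic ones. Later bounds for mixtures also have exponents of order $1/d$ [4][13], unless the target has additional structure [18].

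A mixture network is a quotient of two ridge sums, so the lower bounds of [2][8] do not apply to it. Counting parameters, as in [10], does not apply either, because an arbitrary gate may store an unlimited amount of information.

In this paper we prove two results of the second kind, in the setting of [9].

* In the uniform norm the bound of [9] is nearly optimal among all gates. The error is at least $cn^{-\beta r/\kappa}$ for every $0<\kappa<d-4$ (Theorem 3.1).
* For $1\le p<\infty$ a suitable positive gate gives the error $Cn^{-\beta r/\lceil\log_2d\rceil}$ (Theorem 4.1).

Thus, in high dimension, normalization is of little help in the uniform norm, while for finite $p$ it makes mixtures strictly stronger than neural networks.

The lower bound follows [2][8] in comparing random sums of bumps with a count of sign patterns of polynomials. The new difficulty is that the denominator may grow arbitrarily fast, so that a given integral sees only a tiny part of the domain. We use a polytope adapted to the network to find a region where the growth is regular. There we test against a family of kernels which sees many distinct places, but involves few parameters for each unit.

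The upper bound writes an exponential in $2m$ variables as a short sum of functions of $m$ variables, plus a Riesz product which is small with high probability. Riesz products have been used to move spectra in the theory of approximation in measure; see Kozma and Olevskii [6], and [12] for related phenomena. Here we design the product so that it is dominated by nonnegative ridge functions. These are placed in the denominator, where they suppress the error.

Section 2 contains definitions and tools. Section 3 treats the uniform norm, Section 4 treats finite $p$, and Section 5 discusses what remains open. The lemmas are proved in the appendices.

The letters $c,C$ denote positive constants which may change from line to line, while numbered constants are fixed. They may depend on $d,r,p,\alpha,\kappa$, but never on $n$ or on the network. We write $U(z,t)$ for the closed ball with center $z$ and radius $t$, and $U=U(0,1)$.

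## 2 Weighted Classes, Networks and Polynomials

### 2.1 The classes and the networks

Fix $\alpha\ge2$ and an integer $r\ge1$. Put $\beta=1-1/\alpha$, $w(x)=\exp(-\sum_i|x_i|^\alpha)$ and $\|f\|_{p,w}=\|wf\|_{L_p(\mathbb R^d)}$. Let $W^{r,d}_{p,w}$ be the set of functions whose partial derivatives of orders $0,\dots,r$ have norm at most 1. For sets of functions $\mathcal F,\mathcal G$ write
$$\operatorname{dist}\{\mathcal F,\mathcal G,L_{p,w}\}=\sup_{f\in\mathcal F}\inf_{g\in\mathcal G}\|f-g\|_{p,w}.$$

A *ridge sum* with $n$ terms is a function $\sum_{k=1}^nA_k(a_k\cdot x)$. Its *profiles* $A_k$ are always assumed continuous. For a continuous function $\phi$, the neural networks and the mixture networks of [9] are
$$\mathcal H_n=\Big\{\sum_{k=1}^nc_k\phi(a_k\cdot x+b_k)\Big\},\qquad
\mathcal G_n=\Big\{\frac{\sum_{k=1}^nc_k\phi(a_k\cdot x+b_k)}{\sum_{k=1}^n\phi(a_k\cdot x+b_k)}\Big\}.$$
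In $\mathcal G_n$ we require $\phi\ge0$ and a positive denominator, as the probabilistic interpretation demands. For every such gate, $\mathcal G_n$ is contained in
$$\mathcal Q_n=\Big\{\frac AB:\ A=\sum_{k=1}^nA_k(a_k\cdot x),\ \ B=\sum_{k=1}^nB_k(a_k\cdot x)>0,\ \ B_k\ge0\Big\}.$$

Two known bounds serve for comparison. For the logistic gate, Theorem 4.1 of [9] states that
$$\operatorname{dist}\{W^{r,d}_{p,w},\mathcal G_n,L_{p,w}\}\le Cn^{-\beta r/d}\qquad(1\le p\le\infty).\tag{1}$$
Theorem 1.1 of [2] gives the lower bound $cn^{-r/(d-1)}$ for approximating the Sobolev ball on $U$ by ridge sums with $n$ terms. Extending functions from $U$ to $\mathbb R^d$, we obtain for every activation
$$\operatorname{dist}\{W^{r,d}_{p,w},\mathcal H_n,L_{p,w}\}\ge cn^{-r/(d-1)}\qquad(1\le p\le\infty).\tag{2}$$

### 2.2 Polynomial tools

For an integer $\lambda\ge0$, let $P_0,P_1,\dots$ be the monic orthogonal polynomials for the weight $(1-t^2)^{\mu-1/2}$ on $[-1,1]$, where $\mu=\lambda+d/2$. They satisfy [17]
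$$P_{j+1}=tP_j-\frac{j(j+2\mu-1)}{4(j+\mu)(j+\mu-1)}P_{j-1}.$$
For $\lambda\ge1$ the last coefficient is at most $j/(2\lambda)$. The zeros of $P_m$ are the eigenvalues of the associated Jacobi matrix, so
$$P_m(t)=0\ \Longrightarrow\ |t|\le\sqrt{2m/\lambda}.\tag{3}$$

For a unit vector $\theta$ define the kernel
$$K_\theta(z)=P_m(\theta\cdot z)(1-|z|^2)^\lambda\quad(z\in U),\qquad K_\theta(z)=0\quad(z\notin U).$$

Let $b$ be a unit vector and $q$ a polynomial. The integral of $q(z)(1-|z|^2)^\lambda$ over the section $U\cap\{b\cdot z=t\}$ equals $(1-t^2)^{\mu-1/2}$ times a polynomial in $t$ of degree at most $\deg q$. Hence $P_j(b\cdot z)$ is orthogonal, for the weight $(1-|z|^2)^\lambda$, to all polynomials of degree less than $j$. This is a classical tool of ridge approximation [7][15].

Applying this fact to both $P_j(b\cdot z)$ and $P_m(\theta\cdot z)$, we find that if a profile has the expansion $g=\sum\gamma_jP_j$ and $\deg q\le\Delta$, then
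$$\int g(b\cdot z)q(z)K_\theta(z)\,dz=\sum_{|j-m|\le\Delta}\gamma_j\int P_j(b\cdot z)q(z)K_\theta(z)\,dz.\tag{4}$$
At most $2\Delta+1$ coefficients of $g$ appear, however large $m$ and $\lambda$ are.

Finally, we use Warren's theorem [19], in a form which follows from [3]: $M$ real polynomials of degree at most $D\ge1$ in $v$ variables take at most $(8eDM)^v$ sign vectors in $\{-1,0,1\}^M$.

## 3 Approximation by Mixture Networks in the Uniform Norm

**Theorem 3.1** *Let $d\ge5$ and $0<\kappa<d-4$. Then for all $n$*
$$\operatorname{dist}\{W^{r,d}_{\infty,w},\mathcal Q_n,L_{\infty,w}\}\ge cn^{-(1-\frac1\alpha)\frac r\kappa}.$$
*In particular this holds for $\mathcal G_n$, with a constant independent of the gate.*

The classes $\mathcal Q_n$ increase with $n$, so we may assume that $n$ is large. Write $\kappa=d-4-4\epsilon$, and put
$$N=\lceil n^{1/\kappa}\rceil,\qquad Q_*=\exp(\log^3N).$$
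Thus $n\le N^{d-4-4\epsilon}$. Let $V=U(0,C_1)$, where $C_1\ge1$ depends only on $d$ and is specified in Appendix A. Let $C_2=3^\alpha d+1$.

Consider arrays $\sigma$ of signs $\sigma_j=\pm1$, indexed by $j\in\mathbb Z^d$ with $|j|_\infty\le2C_1N$. We say that $A/B\in\mathcal Q_n$ *realizes* $\sigma$ if for all $u\in V$
$$|A(u)|\le e^{C_2N}B(u),\tag{5}$$
$$\pm A(u)\ge\tfrac12B(u)\quad\text{whenever all }\sigma_j\text{ with }|j-Nu|_\infty\le1\text{ have the common value }\pm1.\tag{6}$$

The next definition describes a part of $V$ in which many signs can be recovered from few parameters. Fix a $1/N$-separated set $X$ of at least $cN^{d-1}$ unit vectors, all within distance $1/40$ of $e_1$.

**Definition 3.1** A *window* for $A/B$ consists of an invertible affine map $\Phi$ with $\Phi(U)\subset V$, integers $s\ge1$, $L\ge N$ and $0\le m\le\lambda\le Q_*$, and ridge sums $A',B'$ with $s$ terms each. Writing $\tilde A=A\circ\Phi$, $\tilde B=B\circ\Phi$ and $I_\theta=\int|K_\theta|\tilde B$, we require the following.

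(a) $\int K_\theta\tilde B\ge I_\theta/2$ for all $\theta\in X$.

(b) $\int|K_\theta|\,\big(|\tilde A-A'|+|\tilde B-B'|\big)\le e^{-5L}I_\theta$ for all $\theta\in X$.

(c) There are at least $sLN^{1+\epsilon}$ visible points whose images under $\Phi$ are $1/N$-separated. Here $z$ is called *visible* if, for some $\theta\in X$,
$$K_\theta>0\ \text{ on }U(z,2/N)\qquad\text{and}\qquad\int_{U(z,N^{-2})}K_\theta\tilde B\ge e^{-L}I_\theta.$$

The theorem rests on two lemmas, proved in Appendix A.

**Lemma 3.1** *For large $n$, every $A/B\in\mathcal Q_n$ satisfying (5) has a window.*

**Lemma 3.2** *For large $n$, there is an array $\sigma$ which is not realized by any element of $\mathcal Q_n$ that has a window.*

**Proof of Theorem 3.1:** By the two lemmas, some $\sigma$ is not realized by any element of $\mathcal Q_n$. Let $\chi\ge0$ be smooth and supported in $[-1,1]^d$, with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)=1$. Put $R=N^{1/\alpha}$, introduce the variable $u$ by $x=(2R,\dots,2R)+Ru/(3C_1)$, and define
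$$f(x)=\frac{\gamma}{w(x)}\sum_j\sigma_j\chi(Nu-j).$$
This function is supported in $[R,3R]^d$. On that cube, each differentiation of $1/w$ or of the sum contributes a factor of at most $CR^{\alpha-1}=CN^\beta$. Therefore $f\in W^{r,d}_{\infty,w}$ when $\gamma=cN^{-\beta r}$.

Suppose that $g\in\mathcal Q_n$ satisfies $w|f-g|\le\gamma/2$ on the cube. There we have $1\le1/w\le e^{3^\alpha dN}$. Hence $g/\gamma$, as a function of $u$, satisfies (5) and (6), contrary to the choice of $\sigma$. The error is thus at least $\gamma/2\ge cn^{-\beta r/\kappa}$. □

The theorem also holds when the constant experts $c_k$ are replaced by polynomials of a fixed degree. Indeed, a monomial times $\phi(a\cdot x+b)$ is a derivative with respect to $a$ of a ridge function. Replacing derivatives by difference quotients, we see that the numerator is a uniform limit, on the cube, of ridge sums with $Cn$ terms. This supports the remark in [9] that polynomial experts add little.

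## 4 Approximation by Mixture Networks for Finite $p$

For the upper bound we need a gate whose translates can imitate arbitrary positive profiles.

**Assumption 4.1** *The gate $\phi$ is positive and continuous. For any positive continuous functions $u_1,\dots,u_n$ on a compact interval and any $\eta>0$, there are $\tau>0$ and $b_1,\dots,b_n$ such that $|\tau\phi(t+b_k)-u_k(t)|\le\eta$ on that interval for all $k$.*

**Theorem 4.1** *Let Assumption 4.1 hold, and let $d\ge2$ and $1\le p<\infty$. Then*
$$\operatorname{dist}\{W^{r,d}_{p,w},\mathcal G_n,L_{p,w}\}\le Cn^{-(1-\frac1\alpha)\frac{r}{\lceil\log_2d\rceil}}.$$

By (2), this is faster than the rate of any neural network as soon as $\beta(d-1)>\lceil\log_2d\rceil$. That inequality holds for all $\alpha\ge2$ and $d\ge10$.

We deduce Theorem 4.1 from a result for arbitrary input distributions. If $f(x)=\int e^{i\xi\cdot x}d\mu(\xi)$ for a finite complex measure $\mu$, let $\|f\|_{\mathcal A}$ denote the total variation of $\mu$.

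**Theorem 4.2** *Under the hypotheses of Theorem 4.1, for every probability measure $\nu$ on $\mathbb R^d$ and every real $f$ with $\|f\|_{\mathcal A}<\infty$,*
$$\inf_{g\in\mathcal G_n}\|f-g\|_{L_p(\nu)}\le C\|f\|_{\mathcal A}\exp\big(-cn^{1/\lceil\log_2d\rceil}\big).$$
*The constants depend only on $d$ and $p$.*

We need four lemmas, proved in Appendix B. The first contains the main construction. Its random functions depend continuously on finitely many independent uniform phases.

**Lemma 4.1** *Let $d=2^k$, let $\Lambda\subset\mathbb R^d$ be finite, let $\Omega\subset\mathbb R^d$ be compact, and let $L\ge1$ be an integer. There are a set of at most $C(d)L^k$ directions and, for each $\xi\in\Lambda$, random ridge sums $A_\xi,D_\xi$ in these directions, such that*
$$|e^{i\xi\cdot x}-A_\xi(x)|\le D_\xi(x)\quad(x\in\mathbb R^d),\qquad \mathrm E\min\{1,D_\xi(x)\}\le2^{-L}\quad(x\in\Omega).$$
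*The profiles of $A_\xi$ are complex and bounded, and those of $D_\xi$ are nonnegative.*

The next two lemmas adapt the idea of a universal activation from [11].

**Lemma 4.2** *Assumption 4.1 holds for some $C^\infty$ function $\phi:\mathbb R\to(0,1)$ which has bounded derivatives of every order, tends to $0$ at $-\infty$, and equals $(1+e^{-t})^{-1}$ for $t\ge0$.*

**Lemma 4.3** *Let Assumption 4.1 hold. Let $A/B\in\mathcal Q_s$, where the profiles of $A$ are bounded and those of $B$ are bounded below by a positive constant. If $n\ge2s$ and $1\le p<\infty$, then $A/B$ lies in the closure of $\mathcal G_n$ in $L_p(\nu)$, for every probability measure $\nu$.*

**Lemma 4.4** *For $f\in W^{r,d}_{p,w}$ and $R\ge1$ there is a real function $F$ with*
$$\|f-F\|_{p,w}\le CR^{-(\alpha-1)r},\qquad\|F\|_{\mathcal A}\le e^{CR^\alpha}.$$

**Proof of Theorem 4.2:** Put $k=\lceil\log_2d\rceil$. By regarding $\mathbb R^d$ as a coordinate subspace of $\mathbb R^{2^k}$, we may assume $d=2^k$. Let $\|f\|_{\mathcal A}=1$, and let $T=2^j$ with $j\ge1$.

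We first sample $T$ frequencies independently from $|\mu|$, as in the argument of Maurey and Barron [1]. Hoeffding's inequality and Fubini's theorem give a function
$$F(x)=\frac1T\operatorname{Re}\sum_{l=1}^Tc_le^{i\xi_l\cdot x},\qquad|c_l|=1,$$
with $\|f-F\|_{L_p(\nu)}\le CT^{-1/2}$.

Apply Lemma 4.1 to these frequencies, with $L=2j$ and a compact set satisfying $\nu(\Omega)\ge1-1/T$. Put
$$A=\frac1T\operatorname{Re}\sum_lc_lA_{\xi_l},\qquad D=\frac1T\sum_lD_{\xi_l}.$$
Then $|F-A|\le D$ everywhere. Since $\min\{1,\cdot\}$ is subadditive, $\mathrm E\min\{1,D\}\le T2^{-L}=1/T$ on $\Omega$. We may therefore fix the phases so that $\int\min\{1,D\}\,d\nu\le2/T$. Since $|F|\le1$,
$$\Big|F-\frac A{1+D}\Big|\le\frac{|F-A|+|F|D}{1+D}\le2\min\{1,D\}.$$
The right side has norm at most $2(2/T)^{1/p}$ in $L_p(\nu)$.

Distribute the constant 1 equally among the profiles of $D$. Lemma 4.3 then applies whenever $n\ge Cj^k$. Taking the largest admissible $j$ proves the theorem for large $n$. For the remaining $n$ take $g=0$. □

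**Proof of Theorem 4.1:** Take $F$ from Lemma 4.4, and apply Theorem 4.2 with $d\nu$ proportional to $w^p\,dx$. With $k=\lceil\log_2d\rceil$ this gives
$$\inf_{g\in\mathcal G_n}\|f-g\|_{p,w}\le CR^{-(\alpha-1)r}+C\exp(CR^\alpha-cn^{1/k}).$$
For large $n$, choose $R^\alpha$ to be a sufficiently small multiple of $n^{1/k}$. The first term is then $Cn^{-\beta r/k}$, and the second is of smaller order. For the remaining $n$ take $g=0$. □

## 5 Discussion

The bounds of [9] are identical for neural and mixture networks and for all $p$. Once the gate is free, these cases separate. For finite $p$ the denominator can switch a network off on a small set where its numerator is very inaccurate, which a neural network cannot do. In the uniform norm no exceptional set is allowed, and the exponent remains $(1+O(1/d))\beta r/d$.

Neither theorem determines the exact order. In the uniform norm, Theorem 3.1 and (1) place the best denominator of the exponent between $d-4$ and $d$. We expect it to be $d-1$, and Theorem 3.1 says nothing for $d\le4$. For finite $p$ we have no matching lower bound.

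Like the construction in [11], Theorem 4.1 concerns the limits of an architecture. Its gate is specially built and is not monotone, its constants depend on $d$, and the sizes of the parameters are not controlled. We make no such claim for the logistic gate, nor for estimation from data.

## References

[1] A.R. Barron, "Universal Approximation Bounds for Superpositions of a Sigmoidal Function", *IEEE Trans. Inf. Theory*, 39:930-945, 1993.

[2] P. Geuchen, P. Salanevich, O. Schavemaker and F. Voigtlaender, "On Best Approximation by Multivariate Ridge Functions with Applications to Generalized Translation Networks", arXiv:2412.08453.

[3] P. Goldberg and M. Jerrum, "Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers", *Machine Learning*, 18:131-148, 1995.

[4] W. Jiang and M.A. Tanner, "Hierarchical Mixtures-of-Experts for Exponential Family Regression Models: Approximation and Maximum Likelihood Estimation", *Ann. Statist.*, 27:987-1011, 1999.

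[5] M.I. Jordan and R.A. Jacobs, "Hierarchical Mixtures of Experts and the EM Algorithm", *Neural Computation*, 6:181-214, 1994.

[6] G. Kozma and A. Olevskii, "Menshov Representation Spectra", *J. Anal. Math.*, 84:361-393, 2001.

[7] B.F. Logan and L.A. Shepp, "Optimal Reconstruction of a Function from its Projections", *Duke Math. J.*, 42:645-659, 1975.

[8] V. Maiorov, "On Best Approximation by Ridge Functions", *J. Approx. Theory*, 99:68-94, 1999.

[9] V. Maiorov and R. Meir, "Approximation Bounds for Smooth Functions in $C(\mathbb R^d)$ by Neural and Mixture Networks", *IEEE Trans. Neural Networks*, 9:969-978, 1998. Numbering refers to the preprint of December 1996.

[10] V. Maiorov and R. Meir, "On the Near Optimality of the Stochastic Approximation of Smooth Functions by Neural Networks", *Adv. Comput. Math.*, 13:79-103, 2000.

[11] V. Maiorov and A. Pinkus, "Lower Bounds for Approximation by MLP Neural Networks", *Neurocomputing*, 25:81-91, 1999.

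[12] Yu. Malykhin, "Widths and Rigidity", arXiv:2205.03453.

[13] E.F. Mendes and W. Jiang, "Convergence Rates for Mixture-of-Experts", arXiv:1110.2058.

[14] H.N. Mhaskar, "Neural Networks for Optimal Approximation of Smooth and Analytic Functions", *Neural Computation*, 8:164-177, 1996.

[15] P. Petrushev, "Approximation by Ridge Functions and Neural Networks", *SIAM J. Math. Anal.*, 30:155-189, 1998.

[16] R. Schneider, *Convex Bodies: The Brunn-Minkowski Theory*, Second Edition, Cambridge University Press, 2014.

[17] G. Szegő, *Orthogonal Polynomials*, Fourth Edition, American Mathematical Society, 1975.

[18] M. Wang and W. E, "On the Expressive Power of Mixture-of-Experts for Structured Complex Tasks", arXiv:2505.24205.

[19] H.E. Warren, "Lower Bounds for Approximation by Nonlinear Manifolds", *Trans. Amer. Math. Soc.*, 133:167-178, 1968.

## Appendix A

This appendix contains the proofs for Section 3. Throughout, $n$ and $N$ are sufficiently large.

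**Proof of Lemma 3.1:** After merging terms, we may assume that the $a_k$ are at most $n$ pairwise non-parallel unit vectors.

*Step 1: a polytope.* By Minkowski's theorem [16], spanning unit normals and positive areas whose weighted sum vanishes are the facet data of a polytope, unique up to translation. Hence there is an origin-symmetric polytope $\mathcal P$ with facets of area $1/n$ normal to each $\pm a_k$, and of area 1 normal to each $\pm e_i$. Areas are added when normals coincide.

The surface area of $\mathcal P$ is at most $2d+2$, so its volume is bounded by the isoperimetric inequality. The cones from the origin over the coordinate facets then show that $\mathcal P$ is bounded. The projection of $\mathcal P$ along a unit vector $v$ has area at least $\sum|v_i|\ge1$, so $\mathcal P$ cannot be thin in any direction. Thus
$$U(0,c_0)\subset\mathcal P\subset U(0,C_0),$$
where $c_0\le1\le C_0$ depend only on $d$. Define
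$$\rho_0=\frac{2C_0}{c_0},\qquad C_1=(2+2\rho_0)C_0,\qquad C_3=2\rho_0,\qquad C_4=1+2C_3(1+2\rho_0),\qquad\Gamma=8(20C_4+1).$$

Let $h_k=\max_{u\in\mathcal P}a_k\cdot u$, and set
$$\Psi(\rho)=\log\sum_k\int_{|t|\le\rho h_k}B_k(t)\,dt\qquad(\rho>0).$$
This function is finite, continuous and non-decreasing. By Fubini's theorem,
$$\int_{\rho\mathcal P}B\le Ce^{\Psi(\rho)}\qquad(\rho\le2+2\rho_0).\tag{7}$$

*Step 2: slow growth.* Suppose that $\Psi(\rho_0)-\Psi(1)\le N^{2+2\epsilon}$. Take
$$\Phi(z)=2C_0z,\quad\lambda=m=0,\quad s=n,\quad L=\lceil2N^{2+2\epsilon}\rceil,\quad A'=\tilde A,\quad B'=\tilde B.$$
Conditions (a) and (b) are trivial, and $I_\theta\le Ce^{\Psi(\rho_0)}$ by (7).

Some $B_k$ has integral at least $ce^{\Psi(1)}/(nN^2)$ over an interval of length $C_0N^{-2}$ with center $t_0\in[-C_0,C_0]$. If $|z|\le3/4$ and $a_k\cdot z=t_0/(2C_0)$, then $\int_{U(z,N^{-2})}\tilde B\ge N^{-C}e^{\Psi(1)}$, so $z$ is visible. This gives $cN^{d-1}$ visible points with separated images. Since $sLN^{1+\epsilon}\le3N^{d-1-\epsilon}$, condition (c) holds.

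From now on we assume $\Psi(\rho_0)-\Psi(1)>N^{2+2\epsilon}$.

*Step 3: a regular scale.* Let $\pi$ be the measure $d\Psi$. Suppose that an interval $I$ and a number $\delta>0$ have the following property: extending $I$ to the right by $20C_4\delta$ at most doubles its measure $\pi(I)$.

Divide $I$ into $\lceil|I|/\delta\rceil$ pieces of length at most $\delta$. For $\rho$ in a piece with left end $\rho'$, put $Q=\Psi(\rho)-\Psi(\rho')$. Call $\rho$ *regular* if
$$Q\ge\frac{\pi(I)}{4\lceil|I|/\delta\rceil}\qquad\text{and}\qquad\Gamma Q\ge\pi[\rho',\rho'+20C_4\delta].$$
Within one piece, the set where $Q$ is less than a given number has measure at most that number. The intervals in the second condition overlap at most $20C_4+1$ times. So each condition fails on a set of measure at most $\pi(I)/4$, and the regular points have measure at least $\pi(I)/2$. At a regular point,
$$\Psi(\rho-\delta)\le\Psi(\rho)-Q,\qquad\Psi(\rho+19C_4\delta)\le\Psi(\rho)+\Gamma Q.\tag{8}$$

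Given $\rho$, let $k$ index a largest term in the sum defining $\Psi(\rho)$. Let $S(t)$ be the set of indices $l$ for which the sine of the angle between $a_l$ and $a_k$ is at most $t$. We now choose $I$, $\delta$, $\rho$ and $s$.

*Case I: $\Psi(\rho_0+1)-\Psi(1)\le Q_*$.* Put $\delta=(20C_4\log^4N)^{-1}$. On $[\rho_0,\rho_0+1]$ the function $\Psi-\Psi(1)$ lies between 1 and $Q_*$, so it cannot double at each step of length $\log^{-4}N$. Hence some $I=[1,\rho_1]$ with $\rho_1\in[\rho_0,\rho_0+1]$ has the required property. Take any regular $\rho$, and put $s=n$. Then $N^{2+\epsilon}\le Q\le Q_*$.

*Case II: $\Psi(\rho_0+1)-\Psi(1)>Q_*$.* Starting at 1, mark consecutive intervals of measure $Q_*$, the first of length at most $\rho_0$. If the remaining measure is less than $Q_*$, take the remaining half-line as the last interval. Let $I$ be the first interval whose successor is at least half as long. It exists because $\Psi$ is finite, and it lies in $[1,1+2\rho_0]$.

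Put $\delta_j=|I|N^{-2dj}$. The required property holds for $1\le j\le\lceil3d\log_2N\rceil$. By averaging, some $\rho$ is regular for at least half of these $j$, and hence for more than $\log_2n$ of them. Since $1\le|S(t)|\le n$, one such $j$ satisfies $|S(\delta_{j-1})|\le2|S(\delta_j)|$. Put $\delta=\delta_j$, $S=S(N^{2d}\delta)$ and $s=|S|$. Then
$$s\le2|S(\delta)|,\qquad N^{3d}\le Q\le Q_*.$$

In both cases $1\le\rho\le1+2\rho_0$ and $\delta=o(1)$. By (8), after changing the sign of $a_k$ if necessary,
$$\int_{(\rho-\delta)h_k}^{\rho h_k}B_k(t)\,dt\ge\frac{e^{\Psi(\rho)}}{3n}.\tag{9}$$

*Step 4: the map $\Phi$.* Let $\Sigma=\mathcal P\cap\{a_k\cdot u=(1-C_3\delta)h_k\}$. By convexity $\Sigma$ contains a disc of radius $c_0C_3\delta$, so $|\Sigma|\ge c\delta^{d-1}$.

If $l\in S(\delta)$, one of $\pm a_l$ is within $2\delta$ of $a_k$. On the corresponding facet we have $a_k\cdot u\ge h_k-4C_0\delta\ge(1-C_3\delta)h_k$. The cones over these facets have disjoint interiors and volume at least $c/n$ each. After contraction by the factor $1-C_3\delta$ they lie in the cone over $\Sigma$. Hence $|\Sigma|\ge c|S(\delta)|/n$. In both cases, therefore,
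$$|\Sigma|\ge c/n\qquad\text{and}\qquad|\Sigma|\ge N^{-\epsilon}s/n.\tag{10}$$

By John's theorem [16], $\Sigma$ contains an ellipsoid of volume at least $c|\Sigma|$. Write it as $\{u_0+Tz':|z'|\le4\}$, with $T:\mathbb R^{d-1}\to a_k^\perp$ linear. Then $|\det T|\ge c|\Sigma|$, and the singular values of $T$ lie in $[c/n,C]$. For $z=(z_1,z')$ define
$$\Phi(z)=t(z_1)u_0+Tz',\qquad t(z_1)=\rho-\delta+C_4\delta(10z_1-1).$$

For $|z|\le2$ we have $1/2\le t(z_1)\le\rho+19C_4\delta$, and so $\Phi(z)\in t(z_1)\mathcal P\subset V$. Also $|\det\Phi|\ge c\delta/n$. As $z_1$ runs over $[1/10,1/5]$, the value $a_k\cdot\Phi(z)$ covers the interval in (9).

Divide $A$ and $B$ by $Cn\delta^{-1}e^{\Psi(\rho)}$, which does not affect the existence of a window. Then (7), (8) and (9) give
$$\int_{2U\cap\{z_1\le1/10\}}\tilde B\le e^{-Q},\qquad\int_{2U}\tilde B\le e^{\Gamma Q},\qquad\int_{U/2}\tilde B\ge\frac c{n^2}.\tag{11}$$

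Let $\tilde B_l$ be the $l$-th term of $\tilde B$. Its unit direction $b_l$ is proportional to $(10C_4\delta\,a_l\cdot u_0,\ T^*a_l)$. In Case II, for $l\notin S$ we have $|T^*a_l|\ge cn\delta$, and thus
$$|b_l\cdot e_1|\le C/n\qquad(l\notin S).\tag{12}$$

*Step 5: conditions (a) and (b).* Put $L=N$, $\lambda=\lfloor Q\rfloor$ and $m=\lfloor\tau\lambda\rfloor$. Here $\tau$ is a small absolute constant with $\sqrt{2\tau}\le1/80$, restricted further in Step 6. Consider the convex sets
$$Z=\{z_1\ge\tfrac1{10},\ 1-|z|^2\ge e^{-\Gamma-2}\},\qquad Z^+=\{z_1\ge\tfrac1{20},\ 1-|z|^2\ge e^{-\Gamma-3}\}.$$
On $Z^+$ we have $\theta\cdot z\ge1/40$ for all $\theta\in X$. By (3), $P_m(\theta\cdot z)\ge80^{-m}$ there. So on $Z^+$ we may write $K_\theta=e^{\lambda\varphi_\theta}$, where
$$\varphi_\theta(z)=\log(1-|z|^2)+\frac m\lambda\,\ell(\theta\cdot z),\qquad\ell(t)=\frac1m\sum_{i=1}^m\log(t-t_i),$$
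and the $t_i$ are the zeros of $P_m$. We have $0<\ell'\le80$ on $[1/40,1]$, and the first two derivatives of $\varphi_\theta$ are bounded by $C$ on $Z^+$.

On $Z\cap(U/2)$ we have $K_\theta\ge80^{-m}(3/4)^\lambda$. Hence (11) gives $I_\theta\ge e^{-Q/3}$.

Now let $|v|\le1/n$ and $z\in2U\setminus Z$. Then either $z_1<1/10$ or $1-|z+v|^2\le e^{-\Gamma-1}$. Since $|P_m|\le2^m$ on $[-1,1]$, the first two bounds in (11) yield
$$\int_{2U\setminus Z}\tilde B(z)|K_\theta(z+v)|\,dz\le C2^me^{-Q}\le e^{-Q/2}I_\theta.\tag{13}$$
Taking $v=0$ proves (a).

In Case I, condition (b) holds with $A'=\tilde A$ and $B'=\tilde B$. In Case II we remove the terms outside $S$ by taking differences. For $l\notin S$ let $v_l=n^{-2}\big(e_1-(b_l\cdot e_1)b_l\big)$, which is orthogonal to $b_l$. For a set $\omega$ of such indices let $v_\omega=\sum_{l\in\omega}v_l$. Define
$$A'(z)=\sum_\omega(-1)^{|\omega|}\tilde A(z-v_\omega),$$
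and define $B'$ likewise. These are ridge sums with $s$ terms.

On $Z^+$ we have $\partial_1\varphi_\theta\le-1/10+80\tau$. Together with (12), this gives
$$0<K_\theta(z+v_\omega)\le e^{-\lambda|\omega|/(20n^2)}K_\theta(z)\qquad(z\in Z).$$
By (5) and (13), the integral in (b) is therefore at most
$$(1+e^{C_2N})\Big[\big(1+e^{-\lambda/(20n^2)}\big)^n-1+2^ne^{-Q/2}\Big]I_\theta.$$
Since $\lambda\ge N^{3d}$ and $n\le N^d$, this is less than $e^{-5N}I_\theta$.

*Step 6: condition (c).* Cover $Z$ by $C\lambda^d$ balls of radius $1/\lambda$ centered in $Z$. For each $\theta\in X$ there are a center $z_\theta$ and an index $l=l(\theta)$ with
$$\int_{U(z_\theta,1/\lambda)}K_\theta\tilde B_l\ge cn^{-1}\lambda^{-d}I_\theta.$$
In particular, $z_\theta$ is visible. We shall show that the points $z_\theta$ are $c/N$-separated.

Let $\gamma_\theta$ be the logarithm of the integral of $\tilde B_l$ over this ball, and let $\Pi$ be the orthogonal projection onto $b_l^\perp$. Translating the ball by $v\perp b_l$ does not change the integral. Hence, with $E=C\log^3N$,
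$$\log I_\theta\le\gamma_\theta+\lambda\varphi_\theta(z_\theta)+E,\qquad
\log I_{\theta'}\ge\gamma_\theta+\lambda\varphi_{\theta'}(z_\theta+v)-E$$
for all $\theta'\in X$ and all $v\perp b_l$ with $|v|\le c$.

Write the same two inequalities with $\theta,\theta'$ exchanged and $v=0$, and combine all four. With $\psi=\varphi_{\theta'}-\varphi_\theta$ we obtain
$$\varphi_{\theta'}(z_\theta+v)-\varphi_{\theta'}(z_\theta)\le\psi(z_{\theta'})-\psi(z_\theta)+4E/\lambda.$$
Here $|\nabla\psi|\le C|\theta-\theta'|$ on $Z$, and $E/\lambda=o(N^{-2})$. Choosing $v$ to be a small constant multiple of $\Pi\nabla\varphi_{\theta'}(z_\theta)$ gives
$$|\Pi\nabla\varphi_{\theta'}(z_\theta)|^2\le C|\theta-\theta'|\,|z_\theta-z_{\theta'}|+o(N^{-2}).\tag{14}$$

For $\theta'=\theta$ this says $|\Pi\nabla\varphi_\theta(z_\theta)|=o(1/N)$. The formula for $\varphi_\theta$ then gives $2|\Pi z_\theta|\le80\tau+o(1)\le|z_\theta|$. It follows that $|\Pi e|\ge|e|/2$ for every $e\perp z_\theta$.

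Next, we have
$$\nabla\psi(z_\theta)=\frac m\lambda\big(F(\theta')-F(\theta)\big),\qquad F(\xi)=\ell'(\xi\cdot z_\theta)\,\xi.$$
Compare $F$ with $F_0(\xi)=\xi/(\xi\cdot z_\theta)$. The vector $F_0(\theta')-F_0(\theta)$ is orthogonal to $z_\theta$. Its length is at least $|\theta-\theta'|$, because projection onto $U$ maps $F_0(\theta),F_0(\theta')$ to $\theta,\theta'$ and does not increase distances.

By (3), $F-F_0$ has Lipschitz constant $O(\sqrt\tau)$ on the segment $[\theta,\theta']$, with an absolute implied constant. Fix $\tau$ so that this is at most $1/4$. Then $|\Pi\nabla\psi(z_\theta)|\ge c|\theta-\theta'|$. For distinct $\theta,\theta'\in X$, the left side of (14) is thus at least $c|\theta-\theta'|^2$, and so $|z_\theta-z_{\theta'}|\ge c/N$.

Finally, $|\Phi(z)-\Phi(y)|\ge c|T(z'-y')|$, since $a_k\cdot u_0\ge c$ and $|u_0|\le C$. A ball of radius $1/N$ therefore contains at most $CN/|\det T|$ of the points $\Phi(z_\theta)$. By (10), we can select at least
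$$cN^{d-2}|\Sigma|\ge csN^{2+3\epsilon}\ge sLN^{1+\epsilon}$$
of these points which are $1/N$-separated. This is (c). □

**Proof of Lemma 3.2:** Consider a quotient which realizes $\sigma$ and has a window. We show that a short record of the window imposes many conditions on $\sigma$.

Let $T_J$ be the Chebyshev polynomial of degree $J=\lceil C_2+6\rceil LN$. For $y\in U$ put
$$q_y(z)=\left(\frac{T_J\big(1+\frac12(N^{-2}-|z-y|^2)\big)}{T_J\big(1+\frac12N^{-2}\big)}\right)^2.$$
The identity $T_J(1+t^2/2)=\cosh(2J\operatorname{arsinh}(t/2))$ shows that, for $z\in U$,
$$0\le q_y\le1,\qquad q_y\ge e^{-L}\ \text{ if }|z-y|\le2N^{-2},\qquad q_y\le e^{-(C_2+5)L}\ \text{ if }|z-y|\ge1/N.$$

Fix an $N^{-2}$-net $Y$ of $U$ with at most $CN^{2d}$ points. For $(\theta,y)\in X\times Y$ define
$$a(\theta,y)=\int q_yK_\theta A',\qquad b(\theta,y)=\int(q_y-e^{-3L})K_\theta B'.$$
By (5) and (b), up to errors of at most $2e^{-5L}I_\theta$, these two numbers equal
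$$\int_{U(y,1/N)}q_yK_\theta\tilde A\qquad\text{and}\qquad\int_{U(y,1/N)}q_yK_\theta\tilde B-e^{-3L}\int K_\theta\tilde B.\tag{15}$$

Call $(\theta,y)$ *accepted* if $K_\theta>0$ on $U(y,1/N)$ and $b(\theta,y)>0$. Suppose that $z$ is visible by means of $\theta$, and that $|y-z|\le N^{-2}$. Then the second expression in (15) is at least $(e^{-2L}-e^{-3L})I_\theta$, so $(\theta,y)$ is accepted.

Conversely, for any accepted pair, (a) and (15) give
$$\int_{U(y,1/N)}q_yK_\theta\tilde B\ge\big(\tfrac12e^{-3L}-2e^{-5L}\big)I_\theta>4e^{-5L}I_\theta.$$
Hence, if $\pm\tilde A\ge\tilde B/2$ on $U(y,1/N)$, then $\pm a(\theta,y)>0$.

Let $\hat\Phi$ be obtained by rounding the coefficients of $\Phi$ to multiples of $1/N$. By (6), for a suitable $C_5=C_5(d)$, every accepted pair has the following property:

$(*)$ If the signs $\sigma_j$ with $|j-N\hat\Phi(y)|\le C_5$ are all equal, then their common value is the sign of $a(\theta,y)$.

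Define the *record* of the window to consist of $s,L,\lambda,m,\hat\Phi$ and the signs of all the numbers $a(\theta,y)$ and $b(\theta,y)$. The record determines the accepted pairs and their conditions $(*)$. Each condition excludes at least one pattern on a bounded number of indices. By (c), at least $csLN^{1+\epsilon}$ of the conditions involve disjoint sets of indices. A uniformly random $\sigma$ therefore satisfies the conditions of a given record with probability at most $\exp(-csLN^{1+\epsilon})$.

It remains to count the records. Condition (c) forces $sL\le N^d$. Fix $s,L,\lambda,m$, and apply (4) with $\Delta=4J$. The numbers $a(\theta,y)$ and $b(\theta,y)$ are then fixed polynomials, of degree at most $2Q_*$, in the directions of $A',B'$ and in $2\Delta+1$ coefficients of each profile. There are at most $N^C$ polynomials in at most $CsLN$ variables.

By Warren's theorem these polynomials take at most $\exp(CsLN\log^3N)$ sign vectors. There are at most $\exp(C\log^3N)$ choices of $\lambda,m,\hat\Phi$. Thus the probability that $\sigma$ is realized by some quotient with a window is at most
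$$\sum_{s\ge1}\sum_{L\ge N}\exp\big(CsLN\log^3N-csLN^{1+\epsilon}\big)<1.\qquad\square$$

## Appendix B

This appendix contains the proofs for Section 4.

**Proof of Lemma 4.1:** We use induction on $k$. For $k=0$ take $A_\xi=e^{i\xi x}$ and $D_\xi=0$. Now let $d=2m$. Write points as $(x,y)$ and frequencies as $\xi=(\zeta,\eta)$, with all four components in $\mathbb R^m$.

Let $q(u)=\sum_{|j|<J}(1-|j|/J)e^{iju}$ be the Fejér kernel. Since $0\le q(u)\le\min\{J,\pi^2/(Ju^2)\}$ on $[-\pi,\pi]$, we can fix $J=J(m)$ so that $\sqrt q$ has mean at most $4^{-m}$. For $u\in\mathbb R^m$ put
$$G(u)=1-\prod_{l=1}^m(1-q(u_l))=1-\sum_{j\in\mathcal J}c_je^{ij\cdot u}.$$
Here $\mathcal J=\{j\in\mathbb Z^m:0<|j_l|<J\text{ for all }l\}$ and $|c_j|\le1$.

Let $h=(1+16^mq)/16$, so that $\sqrt h$ has mean at most $1/2$. Expanding the products shows that
$$|G(u)|\le\prod_l(1+q(u_l))-1\le\prod_lh(u_l).\tag{16}$$

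Let $T=L+\lceil\log_2(m+2)\rceil$, and let $\omega^1,\dots,\omega^T$ be independent and uniform on $[0,2\pi]^m$. For positive numbers $M_1,\dots,M_T$ to be chosen below, set
$$u^t_l=M_t\eta_lx_l+\omega^t_l,\qquad R_t(x)=\prod_{s=1}^tG(u^s),\qquad H_l(x_l)=\prod_{t=1}^Th(u^t_l).$$
By (16), $|R_T|\le\prod_lH_l\le\sum_lH_l^m$. For each fixed $x$, independence gives
$$\mathrm E\min\{1,H_l^m\}\le\mathrm E\sqrt{H_l}\le2^{-T}.\tag{17}$$

For $t\le T$ and $j\in\mathcal J$, define a linear map $(x,y)\mapsto x^{t,j}\in\mathbb R^m$ by
$$x^{t,j}_l=x_l+\frac{y_l}{j_lM_t}.$$
These maps are the same for all $\xi\in\Lambda$. Put $S_t(x)=e^{i\zeta\cdot x}R_{t-1}(x)$, with $R_0=1$. Multiplying the identity $1=R_T+\sum_tR_{t-1}(1-G(u^t))$ by $e^{i(\zeta\cdot x+\eta\cdot y)}$, we get
$$e^{i(\zeta\cdot x+\eta\cdot y)}=R_T(x)e^{i(\zeta\cdot x+\eta\cdot y)}+\sum_{t,j}c_je^{ij\cdot\omega^t}S_t(x)\exp\Big(iM_t\sum_lj_l\eta_lx^{t,j}_l\Big).$$

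Replace $S_t(x)$ by $S_t(x^{t,j})$ in the term with indices $t,j$. That term becomes a function $F_{t,j}(x^{t,j})$ of $m$ variables. The Lipschitz constant of $S_t$ is bounded in terms of $m$, $\Lambda$ and $M_1,\dots,M_{t-1}$, uniformly in the phases. So for any $\varepsilon>0$ we can choose $M_1,M_2,\dots$ successively so large that, on all of $\mathbb R^d$ and for all $\xi\in\Lambda$,
$$\Big|e^{i(\zeta\cdot x+\eta\cdot y)}-\sum_{t,j}F_{t,j}(x^{t,j})\Big|\le\sum_lH_l(x_l)^m+\varepsilon\sum_l|y_l|.\tag{18}$$
Take $\varepsilon$ so small that the last term is at most $2^{-T}$ on $\Omega$.

For a given $\xi$, the functions $F_{t,j}$ expand into a total of at most $(2J)^{mT}$ exponentials, counted with repetition. Their coefficients have modulus at most 1, and their frequencies do not depend on the phases. Apply the induction hypothesis to the set of all these frequencies, as $\xi$ ranges over $\Lambda$. Use as the compact set the union of the images of $\Omega$ under the maps $x^{t,j}$, and use the integer $L'=T\lceil1+m\log_2(2J)\rceil$.

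Define $A_\xi$ by replacing each exponential in $\sum_{t,j}F_{t,j}(x^{t,j})$ by its approximant. Define $D_\xi$ as the right side of (18) plus the dominating functions of all these exponentials, evaluated at the corresponding $x^{t,j}$. A ridge function of $x^{t,j}$ is a ridge function of $(x,y)$. So $A_\xi$ and $D_\xi$ are ridge sums of the required kind, and the pointwise inequality holds. On $\Omega$, by (17),
$$\mathrm E\min\{1,D_\xi\}\le m2^{-T}+2^{-T}+(2J)^{mT}2^{-L'}\le(m+2)2^{-T}\le2^{-L}.$$
The number of directions is at most $2m+T|\mathcal J|\,C(m)(L')^{k-1}\le C(d)L^k$. □

**Proof of Lemma 4.2:** Enumerate all pairs consisting of a positive integer $T$ and a finite list of polynomials with rational coefficients which are positive on $[-T-1,T+1]$. For the $j$-th pair, choose $\tau_j$ so large that, for each polynomial $P$ in the list, $P/\tau_j$ and its first $j$ derivatives are less than $1/(j+1)$ in modulus on that interval.

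Assign to each entry of each list its own translate of $[-T-1,T+1]$. Take these translates disjoint and inside $(-\infty,0)$. Let $\phi_0$ be the logistic function. On the interval assigned to $P$ put
$$\phi=(1-\chi)\phi_0+\chi P/\tau_j,$$
with $P$ translated accordingly. Here $0\le\chi\le1$ is smooth, equals 1 on the central part of length $2T$, vanishes near the ends, and has derivative bounds independent of $T$. Elsewhere put $\phi=\phi_0$. This function has the stated properties, and Assumption 4.1 follows from the Weierstrass theorem. □

**Proof of Lemma 4.3:** Choose $M$ so large that the functions $u_k^\pm=\frac12(B_k\pm A_k/M)$ are positive. Then
$$\frac AB=\frac{\sum_k\big(Mu_k^+-Mu_k^-\big)(a_k\cdot x)}{\sum_k\big(u_k^++u_k^-\big)(a_k\cdot x)}.$$
If $n>2s$, split one of these profiles into equal parts to obtain $n$ terms. Apply Assumption 4.1 on longer and longer intervals, with increasing accuracy. The common factor $\tau$ cancels, so we obtain elements of $\mathcal G_n$ converging locally uniformly to $A/B$. Each is a convex combination of $\pm M$ at every point, and dominated convergence completes the proof. □

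**Proof of Lemma 4.4:** Suppose that a locally absolutely continuous function $u$ on $\mathbb R$ vanishes on $[-R,R]$. For $t\ge s\ge R$ we have $t^\alpha-s^\alpha\ge R^{\alpha-1}(t-s)$, and hence
$$e^{-t^\alpha}|u(t)|\le\int_R^te^{-R^{\alpha-1}(t-s)}e^{-s^\alpha}|u'(s)|\,ds.$$
The negative half-line is treated in the same way. Young's inequality then gives $\|u\|_{p,w}\le R^{1-\alpha}\|u'\|_{p,w}$.

Let $0\le\chi\le1$ be smooth, equal to 1 on $[-R,R]$ and to 0 outside $[-R-1,R+1]$, with derivative bounds independent of $R$. Put $f_R=f\prod_i\chi(x_i)$. We apply the preceding inequality $r$ times, in the variable $x_i$, to $(1-\chi(x_i))f$. Summing over $i$ gives
$$\|f-f_R\|_{p,w}\le CR^{-(\alpha-1)r}.$$

Since $w\ge e^{-CR^\alpha}$ on the support of $f_R$, the unweighted norms $\|\nabla f_R\|_p$ and $\|f_R\|_1$ are at most $e^{CR^\alpha}$. Let $F$ be the convolution of $f_R$ with the Gaussian density of covariance $h^2I$. Then
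$$\|f_R-F\|_{p,w}\le Che^{CR^\alpha},\qquad\|F\|_{\mathcal A}\le Ch^{-d}e^{CR^\alpha}.$$
The lemma follows on taking $h=e^{-C'R^\alpha}$ with $C'$ sufficiently large. □
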